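\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\conv}{\operatorname{conv}}

\title{Best Response Games on Regular Graphs:\\ When Disjoint Convex Hulls Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a best response game every vertex of a graph switches to the strategy that scores best against its neighbours. With $k$ strategies on a $d$-regular graph, an update rule partitions the lattice points of a simplex into $k$ classes. The main theorem of Southwell and Cannings (2013) asserts, for all $k$ and $d$, that the rule comes from a game (without ties) if and only if the classes have pairwise disjoint convex hulls. That assertion is false, so it has no proof at full strength. It already fails for four strategies on the circle. We show that it holds precisely when $k\le 2$, or $d=1$, or $k=3$ and $d\le 3$. We give a short elementary proof in these cases and an explicit counterexample in every other case. A standard duality argument supplies a replacement criterion for all $k$ and $d$. We also include a short proof of their classification of minimal intersecting pairs on the circle, which remains correct.
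\end{abstract}

\section{Introduction}

Evolutionary game theory \cite{MS} studies players who revise their strategies by simple rules. When the players sit on a graph and revise simultaneously, the result is a cellular automaton, as in the spatial games of Nowak and May \cite{NM}. Southwell and Cannings \cite{SC} asked which automata arise when each player adopts the best response to its neighbours. Their answer \cite[Theorem 2.1]{SC} is that an update rule arises in this way exactly when the sets of neighbourhoods leading to different strategies have pairwise disjoint convex hulls. We call this equivalence the \emph{hull criterion}.

We do not give a simpler proof of the hull criterion as stated, because it is false. Subsection \ref{sub:ex} contains a counterexample that can be checked by hand. Instead we find all the numbers of strategies and all the degrees for which the criterion is true (theorem \ref{main}). The proof of the true cases needs nothing beyond the separation of two disjoint polytopes.

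For arbitrary finite point sets, the distinction behind our counterexamples is well known. Partitions with disjoint hulls are the separable partitions of Alon and Onn \cite{AO}. Partitions obtained by maximising one affine function per class form a smaller family, studied in optimisation \cite{BHR} and in pattern recognition \cite{BM}, and a pinwheel of three classes is the customary illustration of the difference. The same distinction appears in mechanism design, between weak monotonicity \cite{SY} and Rochet's cyclic monotonicity \cite{Ro}. Our counterexamples adapt the pinwheel, Rochet's summation around a cycle, and the twist of Sch\"onhardt's prism \cite{Sch}. What has to be added is that \emph{every} lattice point of the simplex must be given a class, using no more classes than the simplex has corners. We know of no earlier correction of the hull criterion or determination of its range. The further results of section \ref{sec:more} use classical methods, which we credit where they appear. The longer proofs are collected in the appendix, and none of them relies on a result of \cite{SC}.

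\subsection{Definitions}

Fix positive integers $k$ and $d$. The strategies are $1,\dots,k$, and $e_1,\dots,e_k$ are the unit vectors of $\mathbb R^k$. We record the neighbourhood of a vertex in a $d$-regular graph by counting how many neighbours use each strategy. The possible neighbourhoods form the set
\[
T_d=\{x\in\mathbb Z^k : x\ge 0,\ x_1+\dots+x_k=d\},
\]
whose convex hull is a simplex $\Delta$. (In \cite{SC} these vectors are divided by $d$, which makes no difference.)

A \emph{rule} is a map $F:T_d\to\{1,\dots,k\}$. Its \emph{classes} are the sets $W_i=F^{-1}(i)$, some of which may be empty. We call $F$ \emph{separated} if the convex hulls of its classes are pairwise disjoint.

A \emph{game} is a real $k\times k$ matrix $M$. The total payoff to strategy $i$ against the neighbourhood $x$ is $u_i(x)=\sum_j M_{ij}x_j$. The game \emph{induces} $F$ if
\begin{equation}\label{induce}
u_i(x)>u_j(x)\qquad\text{for all } i\ne j \text{ and all } x\in W_i .
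\end{equation}
Ties for the best response are excluded, as they are in \cite{SC}. Renaming the classes just permutes the rows of $M$, so whether $F$ is induced by a game depends only on the unlabelled partition of $T_d$. The hull criterion for $(k,d)$ says that a rule is induced by a game if and only if it is separated.

\subsection{An example on the circle}\label{sub:ex}

Take $k=4$ and $d=2$, and write $ab$ for the neighbourhood $e_a+e_b$. Partition the ten neighbourhoods as follows:
\begin{equation}\label{example}
\begin{aligned}
W_1&=\{11,\,34\}, & W_2&=\{12,\,14,\,44\},\\
W_3&=\{13,\,24\}, & W_4&=\{22,\,23,\,33\}.
\end{aligned}
\end{equation}
This rule is separated. The function $x_2+x_3$ equals $2$ on $W_4$ and is at most $1$ on the other classes, and the remaining three pairs are separated as follows.
\begin{center}
\begin{tabular}{lcc}
Function & Positive on & Negative on\\ \hline
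$x_1-2x_2+3x_3-2x_4$ & $W_1$ & $W_2$\\
$3x_1-2x_2-4x_3+x_4$ & $W_2$ & $W_3$\\
$-x_1+4x_2+2x_3-3x_4$ & $W_3$ & $W_1$
\end{tabular}
\end{center}

Suppose that a game induces the rule. Let $\delta_i=M_{i4}-M_{i1}$ be the amount that strategy $i$ gains when one neighbour changes from $1$ to $4$. The change $11\to14$ moves the best response from $1$ to $2$, so $\delta_2>\delta_1$. Likewise $12\to24$ gives $\delta_3>\delta_2$, and $13\to34$ gives $\delta_1>\delta_3$. These three inequalities are contradictory, so the hull criterion fails.

\section{Convex geometry of best responses}\label{sec:geo}

On $\Delta$ the constant $1$ equals $(x_1+\dots+x_k)/d$. Choosing a game therefore amounts to choosing any $k$ affine functions $u_1,\dots,u_k$ on $\Delta$.

Let us call a set $I$ of strategies \emph{consistent} for $F$ if there are affine functions $u_i$, $i\in I$, that satisfy (\ref{induce}) for all distinct $i,j\in I$. Subsets of consistent sets are consistent. Two finite sets have disjoint hulls exactly when some affine function is positive on one and negative on the other. Hence $F$ is separated exactly when every pair of strategies is consistent, whereas $F$ is induced by a game exactly when the set of all strategies is consistent. In particular every induced rule is separated. Our main theorem says when the converse holds.

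\begin{theorem}\label{main}
Let $k,d\ge1$. The rules on $T_d$ induced by $k$ strategy games are exactly the separated rules if and only if
\[
k\le2,\qquad\text{or}\qquad d=1,\qquad\text{or}\qquad k=3\text{ and }d\le3 .
\]
\end{theorem}

The proof, in subsection \ref{pf:main}, combines lemmas \ref{peel}, \ref{pin} and \ref{twist} below.

The argument in \cite[subsection 6.1]{SC} begins by asserting that a separated partition extends to a division of the surrounding $(k-1)$-dimensional space into $k$ convex regions. Lemma \ref{pin} shows that this step is wrong. The argument goes on to show that, in a suitably generic division, the regions contain no lines and therefore all meet at one point. This last implication is correct. We do not need it, but it has a quick proof.

\begin{lemma}\label{point}
Let $k\ge2$, and let $\mathbb R^{k-1}$ be covered by closed convex sets $P_1,\dots,P_k$ with nonempty, pairwise disjoint interiors. If $P_1$ contains no line, then the $k$ sets have exactly one point in common.
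\end{lemma}

\section{Games with 2 or 3 strategies}

With two strategies, one separating function $f$ gives the payoffs $f$ and $-f$. With three strategies $\Delta$ is a triangle, and the outcome depends on its interior lattice points. When $d\le3$ there is at most one, and this lets us cut off a class with a single line.

\begin{lemma}\label{peel}
Let $k=3$ and $d\le3$. If a separated rule has three nonempty classes, then some affine function is positive on one class and negative on both of the others.
\end{lemma}

When $d=4$ there are three interior points, which is enough to build a pinwheel. Writing points by their coordinates $x_1x_2x_3$, it is
\begin{align*}
W_1&=\{400,\,310,\,220,\,130,\,121\},\\
W_2&=\{040,\,031,\,022,\,013,\,112\},\\
W_3&=\{004,\,103,\,202,\,301,\,211\}.
\end{align*}
Seen from the centre of the triangle, each corner is hidden behind a point of another class. So no class can be enlarged to a convex set containing the centre without capturing a point that does not belong to it. The construction works in all higher degrees.

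\begin{lemma}\label{pin}
Let $k=3$ and $d\ge4$. There is a separated rule such that no convex sets $P_1,P_2,P_3$ with $P_i\cap T_d=W_i$ cover $\Delta$. If such sets are open in the plane of $\Delta$, then even their closures do not cover $\Delta$. This rule is not induced by a game.
\end{lemma}

The enumerations in \cite{SC} for two and three strategies concern degrees two and three. They lie in the range of theorem \ref{main}, so their use of the hull criterion is justified.

\section{Games with more strategies}\label{sec:more}

With four or more strategies the criterion fails in every degree $d\ge2$. Moreover it cannot be repaired for all $k$ by checking the consistency of triples, or of sets of any fixed size.

\begin{lemma}\label{twist}
Let $k\ge4$ and $d\ge2$. There is a rule that is not induced by a game, although every set of at most $k-2$ strategies is consistent. In particular the rule is separated.
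\end{lemma}

Theorem 4.1 of \cite{SC} restates the hull criterion in terms of minimal intersecting pairs, so it too holds only in the range of theorem \ref{main}. The four strategy enumeration in \cite{SC} filters rules by this criterion, and the filter accepts the rule (\ref{example}). The reported totals, 143524 and 6041, therefore come from a test that admits rules which are not games. We have not computed the correct totals.

A correct criterion must treat all classes together. A \emph{trade} for $F$ is a nonempty finite list of pairs $(x^{(t)},j_t)$, with repetitions allowed, such that $x^{(t)}\in T_d$, $j_t$ is a strategy other than $F(x^{(t)})$, and
\begin{equation}\label{trade}
\sum_{t:\,F(x^{(t)})=i}x^{(t)}=\sum_{t:\,j_t=i}x^{(t)}\qquad\text{for every strategy } i .
\end{equation}
In words, every response on the list is changed, yet each strategy faces the same opponents in total as before. For instance the rule (\ref{example}) has the trade
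\[
(11,2),\ (14,1),\ (12,3),\ (24,2),\ (13,1),\ (34,3).
\]

\begin{theorem}\label{correct}
For all $k,d\ge1$, a rule is induced by a game if and only if it has no trade.
\end{theorem}

This is Gordan's alternative \cite{Go} applied to Kesler's construction from pattern recognition (see \cite{DH}). The name is borrowed from the analogous characterisation of weighted voting \cite{TZ}. A trade involving only two strategies $i$ and $j$ as responses equates a sum of points of $W_i$ with a sum of equally many points of $W_j$, so it makes their hulls meet. The hull criterion rules out these trades but overlooks longer ones.

On the circle, the description in \cite{SC} of when two hulls meet is unaffected. Let $d=2$, and regard the neighbourhood $ab$ as an edge joining $a$ to $b$, which is a loop if $a=b$. For disjoint $X,Y\subseteq T_2$, let $Gr(X,Y)$ be the graph formed by these edges, with $X$ coloured dark and $Y$ light. Following \cite{SC}, the pair $X,Y$ is \emph{unacceptable} if $\conv X$ meets $\conv Y$. It is \emph{minimal} if deleting any edge destroys this property.

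\begin{lemma}\label{walk}
A pair of disjoint sets $X,Y\subseteq T_2$ is unacceptable if and only if $Gr(X,Y)$ has a nonempty closed walk whose colours alternate cyclically.
\end{lemma}

A \emph{dumbbell} consists of two odd cycles (loops are allowed) that either share exactly one vertex, or are disjoint and joined by a path meeting them only at its ends. A colouring of an even cycle is \emph{good} if it alternates. A colouring of a dumbbell is \emph{good} if it alternates along the closed walk that goes round one cycle, along the path, round the other cycle and back.

\begin{theorem}\label{dumb}
A pair of disjoint sets $X,Y\subseteq T_2$ is a minimal unacceptable pair if and only if $Gr(X,Y)$ is an even cycle or a dumbbell, with a good colouring.
\end{theorem}

Sorting these graphs by their number of vertices gives \cite[Theorem 4.3]{SC}. For loopless graphs the result is the earlier description of the extreme rays of the alternating cone by Bhattacharya, Peled and Srinivasan \cite[Theorem 2.2]{BPS}. Both of those proofs follow alternating walks. Ours uses the classical approach through minimal linear dependencies among the vectors $e_a+e_b$ (see \cite{Za,Vi}).

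\section{Games on other graphs}

On a graph that is not regular, the neighbourhoods lie in a union of sets $T_d$. The proof of theorem \ref{correct} uses only that the neighbourhoods form a finite set of integer vectors and that payoffs are linear in them. The theorem therefore holds as it stands for rules on $T_{d_1}\cup\dots\cup T_{d_n}$, with trades that may mix the degrees $d_1,\dots,d_n$.

\section{Appendix}

\subsection{Proof of theorem \ref{main}}\label{pf:main}

We saw in section \ref{sec:geo} that induced rules are separated. Outside the stated range, lemmas \ref{pin} and \ref{twist} provide separated rules that are not induced. It remains to construct a game for a separated rule $F$ inside the range.

If $d=1$, put $M_{ij}=1$ when $F(e_j)=i$ and $M_{ij}=0$ otherwise.

If at most two classes are nonempty, say $T_d=W_1\cup W_2$, choose an affine $f$ that is positive on $W_1$ and negative on $W_2$. Give these classes the payoffs $f$ and $-f$, and give any other strategy the payoff $0$. (For $k=1$ there is nothing to prove.)

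In the remaining case $k=3$, $d\le3$ and all three classes are nonempty. By lemma \ref{peel} we may number them so that some affine $g$ is positive on $W_3$ and negative on $W_1\cup W_2$. Choose $f$ as before, and scale $g$ so that $|g|>|f|$ on the finite set $T_d$. Then $(u_1,u_2,u_3)=(f,-f,g)$ satisfies (\ref{induce}). $\Box$

\subsection{Proof of lemma \ref{point}}

For $j=2,\dots,k$ choose a nonconstant affine function $z_j$ with $z_j\ge0$ on $P_1$ and $z_j\le0$ on $P_j$. The set where all $z_j$ are positive contains the interior of $P_1$, so it is nonempty. It misses $P_2,\dots,P_k$, so it lies in $P_1$ and contains no line. Hence the linear parts of the $z_j$ have no common nonzero null vector, and $z=(z_2,\dots,z_k)$ is an affine coordinate system.

A point with $z_j<0$ and all other coordinates positive can only belong to $P_j$. Thus each of the $k$ closed sets contains an open orthant, and so contains the point $z=0$. Conversely, any common point has $z_j=0$ for every $j$. $\Box$

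\subsection{Proof of lemma \ref{peel}}

No class contains all three corners, since its hull would be $\Delta$. So at least two classes contain a corner. At most one point of $T_d$ is interior to $\Delta$, so some class $W$ contains a corner and lies on the boundary of $\Delta$. Put $K=\conv W$.

Suppose first that $W$ lies in one side of $\Delta$. Then $K$ is an interval at one end of that side, so $\Delta\setminus K$ is convex. The hull of the union of the other two classes lies in $\Delta\setminus K$, and can therefore be strictly separated from $K$.

Otherwise $K$ meets the interior of $\Delta$. Take a point $q$ of another class. If $K$ is a segment, let $\ell$ be the line containing it. If $K$ is a polygon, let $\ell$ be the line through an edge of $K$ that has $q$ strictly on its outer side. In both cases $\ell$ crosses the interior of $\Delta$ and contains two points of $W$. These are boundary points, so they are the ends of the chord $\ell\cap\Delta$, and the chord lies in $K$.

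It follows that the hull of each other class misses $\ell$, and so lies strictly on one side of it. The open side containing $q$ contains no point of $W$. If it contains both other classes, then their union can be strictly separated from $W$. If it contains only the class of $q$, then that class can be strictly separated from the union of the other two. $\Box$

\subsection{Proof of lemma \ref{pin}}

Use the coordinates $y=x-(d-3,1,1)$, so that $y_1+y_2+y_3=1$, and read indices modulo $3$. In these coordinates put
\[
W_i=\{y\in T_d: y_{i-1}<0\le y_i\}\cup\{e_{i+1}\}.
\]
A lattice point with no negative coordinate is a unit vector. Any other lattice point has both a negative and a positive coordinate, so it satisfies $y_{i-1}<0\le y_i$ for exactly one $i$. Thus the $W_i$ partition $T_d$.

On $\conv W_i$ we have $y_i\ge0$ and $y_{i-1}\le0$. On $W_{i+1}$ we have $y_i<0$, except at $e_{i-1}$, where $y_i=0$. So the only possible common point of the two hulls is $e_{i-1}$, and this point violates $y_{i-1}\le0$. Hence the rule is separated.

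Let $c=(\frac13,\frac13,\frac13)\in\Delta$ and $p_i=4e_i-(1,1,1)$. Since $d\ge4$, the point $p_i$ lies in $T_d$. We have
\[
p_i\in W_i,\qquad e_i\in W_{i-1},\qquad e_i=\tfrac34c+\tfrac14p_i .
\]
Let $P_i$ be convex with $P_i\cap T_d=W_i$. If $c\in P_i$, or if $P_i$ is open and $c$ lies in its closure, then $e_i\in P_i$, which is impossible. So $c$ is left uncovered.

If a game induced the rule, the convex regions $\{x\in\Delta: u_i(x)\ge u_j(x)\text{ for all }j\}$ would cover $\Delta$ and meet $T_d$ in the sets $W_i$. So no game does. $\Box$

\subsection{Proof of lemma \ref{twist}}

Put $n=k-1$. Arrange $1,\dots,n$ in a cycle, and write $t^+$ and $t^-$ for the successor and predecessor of $t$. Define the affine functions
\[
s=x_2+\dots+x_n,\qquad h_1=1-s,\qquad h_t=x_t\quad(2\le t\le n).
\]
At a point of $T_d$ with $s\le1$, one of the $h_t$ equals $1$ and the rest vanish. Let $L_t$ be the set of such points with $h_t=1$, and define
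\[
F(x)=\begin{cases}
t & \text{if } x\in L_t \text{ and } x_k=0,\\
t^+ & \text{if } x\in L_t \text{ and } x_k\ge1,\\
k & \text{if } s(x)\ge2 .
\end{cases}
\]
For $k=4$ and $d=2$ this is the rule (\ref{example}).

The points $(d-1)e_1+e_t$ and $(d-2)e_1+e_t+e_k$ lie in $L_t$, and their responses are $t$ and $t^+$. In a game inducing $F$, the numbers $\delta_t=M_{tk}-M_{t1}$ would therefore satisfy $\delta_{t^+}>\delta_t$ all the way round the cycle. So there is no such game.

A set of at most $k-2$ strategies omits some $r\in\{1,\dots,n\}$, so it suffices to show that the strategies other than $r$ are consistent. Number the rest of the cycle consecutively, from $c_{r^+}=1$ to $c_{r^-}=n-1$, and for these strategies put
\[
u_t=N(h_{t^-}+h_t)+c_t(2x_k-1).
\]
On $L_t$ the first term contributes $N$ to the payoffs of $t$ and $t^+$, and nothing to the others. For large $N$, only these two can be best there. If one of them is $r$, the other wins throughout $L_t$. If neither is $r$, then $u_{t^+}-u_t=2x_k-1$ on $L_t$, and its sign selects $F(x)$.

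Finally put $u_k=N'(2s-3)$, where $N'$ exceeds all the values $|u_t(x)|$ just defined, for $x\in T_d$. Then strategy $k$ is strictly best where $s\ge2$ and strictly worst where $s\le1$. $\Box$

\subsection{Proof of theorem \ref{correct}}

The case $k=1$ is trivial, so let $k\ge2$. For $x\in T_d$ and $j\ne F(x)$, form the integer matrix $A(x,j)=(e_{F(x)}-e_j)x^{\mathsf T}$. With the entrywise inner product,
\[
\langle M,A(x,j)\rangle=u_{F(x)}(x)-u_j(x),
\]
so $M$ induces $F$ exactly when all these products are positive. Comparing rows with (\ref{trade}), a trade is exactly a nonempty list of these matrices with sum zero. Hence an induced rule has no trade.

Conversely, let $M$ be the point nearest the origin in the convex hull of the matrices $A(x,j)$. If $M\ne0$, then $\langle M,A(x,j)\rangle\ge\langle M,M\rangle>0$ for every $(x,j)$, so $M$ induces $F$. If $M=0$, then zero is a convex combination of the matrices. The admissible coefficients form a nonempty rational polytope, so they can be chosen rational. Clearing denominators gives a trade. $\Box$

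\subsection{Proof of lemma \ref{walk}}

Call a real weighting $w$ of the edges \emph{balanced} if $\sum_{ab}w(ab)(e_a+e_b)=0$. This says that the weights at each vertex sum to zero, with loops counted twice. Summing over the vertices shows that the total weight is zero. After rescaling, it follows that $X,Y$ is unacceptable exactly when there is a nonzero balanced weighting with $w\ge0$ on $X$ and $w\le0$ on $Y$. Call such a weighting a \emph{witness}.

An alternating closed walk gives a witness: count the traversals of each edge, with a minus sign on $Y$. Conversely, in the support of a witness every vertex meets both colours, so an alternating walk can be continued for ever. At some stage it leaves a vertex by the same colour as on an earlier visit. The part between these two departures is an alternating closed walk. $\Box$

\subsection{Proof of theorem \ref{dumb}}

In a balanced weighting of a cycle or a dumbbell, the weight changes sign at every vertex of degree two. So an odd cycle on its own carries no nonzero balanced weighting, and an even cycle carries just the multiples of the alternating weighting $\pm1$. In a dumbbell, each odd cycle contributes twice the weight of its first edge at its point of attachment. The balanced weightings are therefore the multiples of one that is $\pm1$ on the cycles and $\pm2$ on the path. In both cases no edge has weight zero and the signs form a good colouring. Hence the graphs in the theorem are unacceptable and minimal.

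Now let $X,Y$ be a minimal unacceptable pair with witness $w$. By minimality $w$ vanishes on no edge. Every nonzero balanced weighting $z$ of $Gr(X,Y)$ is a multiple of $w$. To see this, choose an edge $e$ with $z(e)\neq0$ that minimises $|w(e)/z(e)|$. The weighting $w-\frac{w(e)}{z(e)}z$ vanishes on $e$ and nowhere has the opposite sign to $w$, so by minimality it is zero. It is therefore enough to find an even cycle or a dumbbell inside $Gr(X,Y)$. Its balanced weighting will be a multiple of $w$, so it will be the whole graph, with a good colouring.

The graph is connected, because the restriction of $w$ to a component is a witness. Balance forbids vertices of degree one, and the graph is not a single odd cycle. So if it has no even cycle, it contains two distinct odd cycles. These share at most one vertex. Otherwise their union would contain three internally disjoint paths with the same ends, and two of these paths would have equal parity and form an even cycle. The two cycles, together with a shortest path between them, form a dumbbell. $\Box$

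\begin{thebibliography}{99}

\bibitem{AO} N. Alon and S. Onn. Separable partitions. \emph{Discrete Appl. Math.} 91 (1999), 39--51.

\bibitem{BHR} E. R. Barnes, A. J. Hoffman and U. G. Rothblum. Optimal partitions having disjoint convex and conic hulls. \emph{Math. Program.} 54 (1992), 69--86.

\bibitem{BM} K. P. Bennett and O. L. Mangasarian. Multicategory discrimination via linear programming. \emph{Optim. Methods Softw.} 3 (1994), 27--39.

\bibitem{BPS} A. Bhattacharya, U. N. Peled and M. K. Srinivasan. Cones of closed alternating walks and trails. \emph{Linear Algebra Appl.} 423 (2007), 351--365. arXiv:math/0511692.

\bibitem{DH} R. O. Duda and P. E. Hart. \emph{Pattern Classification and Scene Analysis}. Wiley, 1973.

\bibitem{Go} P. Gordan. Ueber die Aufl\"osung linearer Gleichungen mit reellen Coefficienten. \emph{Math. Ann.} 6 (1873), 23--28.

\bibitem{MS} J. Maynard Smith. \emph{Evolution and the Theory of Games}. Cambridge University Press, 1982.

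\bibitem{NM} M. A. Nowak and R. M. May. Evolutionary games and spatial chaos. \emph{Nature} 359 (1992), 826--829.

\bibitem{Ro} J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{J. Math. Econom.} 16 (1987), 191--200.

\bibitem{SY} M. Saks and L. Yu. Weak monotonicity suffices for truthfulness on convex domains. In \emph{Proc. 6th ACM Conference on Electronic Commerce} (2005), 286--293.

\bibitem{Sch} E. Sch\"onhardt. \"Uber die Zerlegung von Dreieckspolyedern in Tetraeder. \emph{Math. Ann.} 98 (1928), 309--312.

\bibitem{SC} R. Southwell and C. Cannings. Best response games on regular graphs. arXiv:1301.5738 (2013).

\bibitem{TZ} A. Taylor and W. Zwicker. A characterization of weighted voting. \emph{Proc. Amer. Math. Soc.} 115 (1992), 1089--1094.

\bibitem{Vi} R. H. Villarreal. Rees algebras of edge ideals. \emph{Comm. Algebra} 23 (1995), 3513--3524.

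\bibitem{Za} T. Zaslavsky. Signed graphs. \emph{Discrete Appl. Math.} 4 (1982), 47--74.

\end{thebibliography}

\end{document}
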